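\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\esum}{\varepsilon_{\mathrm{sum}}}
\newcommand{\eres}{\varepsilon_{\mathrm{res}}}
\newcommand{\dend}{\hfill$\blacktriangleleft$}

\title{Beyond Stable Noise: What One Sum Can Release\\ with Pure Differential Privacy Under Collusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When no curator is trusted, clients can randomize their own data and let a server see only the sum of their messages. If some clients collude with the server, the rest are protected by a convolution. This motivates noise that is both purely private and closed under convolution, as in the Symmetric alpha-Stable mechanism. We characterize what one sum can achieve when the messages are unrestricted. For finite data and output sets and a known number of clients, there is only one obstruction: the colluders can recompute the output for every choice of their own data and coins. For every $\eta>0$, any function of finite, independently randomized client inputs can be implemented by one sum in a finite abelian group, with total variation error at most $\eta$. For all coalitions simultaneously, the pure privacy budget is at most the larger of $\eta$ and the budget under that attack. No $\delta$, shared randomness or computational assumption is needed, and the result also holds in the multi-message shuffle model. As a consequence, the released noise need not be closed under convolution when $o(\sqrt n)$ of $n$ clients collude. Any fixed purely private noise on $\Z^d$ can then be added to a fixed integer linear query, with losses in privacy and total variation that vanish as $n\to\infty$. These are existence results, and the messages are far too long for practical use.
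\end{abstract}

\section{INTRODUCTION}

People are more willing to contribute data when they do not have to trust the party that collects it. Differential Privacy (DP), introduced by \citet{dmns}, limits what a published statistic reveals about an individual, but its basic form still relies on a curator who sees every record. Secure aggregation removes the curator: each client sends one randomized message, and the server learns only the sum. Since clients may collude with the server, privacy must hold for the partial sum sent by those who remain honest.

The law of that partial sum is a convolution. With local application in mind, \citet{za} study the Symmetric alpha-Stable (SaS) mechanism, which is closed under convolution and, because of its heavy tails, satisfies pure Differential Privacy. The same consideration drives work on infinitely divisible noise; see \citet{gx}, \citet{ps} and \citet{hm}. The last two papers design substitutes for the optimal staircase noise of \citet{gv}, which is not infinitely divisible. Behind these designs lies a general question. Which mechanisms can be obtained from a convolution at all, with pure privacy against a given collection of coalitions?

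One obstruction is well known. The colluders can add any messages they like to the honest sum and decode each result, so they learn the \emph{residual function} \citep{hlp}. The obstruction is serious: selection and parity learning become exponentially harder than in the central model when a large constant fraction of the clients collude \citep{bcjm,cu}. \citet{hikr} define robust additive randomized encodings, whose partial sums reveal only the residual function. Their general construction and that of \citet{bf} rely on obfuscation and give computational security. Closest to our work, \citet{begi} construct statistically secure additive encodings of all functions when no client colludes, and so simulate central mechanisms with approximate Differential Privacy. None of these general constructions guarantees $\delta=0$, since a small statistical error can hide an unbounded privacy loss. Purely private protocols have been designed for particular tasks, notably summation \citep{ggk,cy,gkm}.

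We make three contributions. First, we prove that on finite sets the residual function is the only obstruction to pure Differential Privacy (Theorem~\ref{thm:main}). Every positive budget that survives the residual attack is attained by one sum, for all coalitions at once, with an arbitrarily small error in the output. Second, we carry this characterization to the multi-message shuffle model (Corollary~\ref{cor:shuffle}). In both models the clients run identical programs when the mechanism is symmetric. Third, we show that any fixed purely private noise on $\Z^d$, divisible or not, can be added to a fixed integer linear query with vanishing loss when $o(\sqrt n)$ clients collude (Theorem~\ref{thm:noise}). We make no claim of efficiency.

The proofs adapt several existing ideas. Permuted truth tables and linearly independent masks are used by \citet{bgi}, who assume a trusted dealer. Hiding a message among data-independent ones is the privacy blanket of \citet{bbgn}. Rare data-independent behavior controls extreme outcomes in \citet{ggk}. From the SaS mechanism we take the principle that a slightly heavier tail can bound the privacy loss of a nearly Gaussian experiment. We need to do without a dealer, and to make the tails heavy for every honest set at once.

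Section~\ref{sec:background} defines the model. Section~\ref{sec:gated} constructs an encoding that is perfectly private once certain partial sums are erased. Section~\ref{sec:gate} introduces a mechanism that performs the erasure. Section~\ref{sec:pure} proves the characterization, Section~\ref{sec:noise} applies it to additive noise, and Section~\ref{sec:conclusion} lists open questions.

\section{BACKGROUND}
\label{sec:background}

There are $n\ge2$ clients, and client $k\in[n]$ holds a record $x_k$ from a finite set $\Xc$. Outputs lie in a finite set $\Yc$. For $H\subseteq[n]$ we write $x_H=(x_k)_{k\in H}$. Laws are identified with their mass functions, and inequalities between laws are pointwise.

\subsection{Differential Privacy Under Collusion}

\begin{definition}
(Pure Differential Privacy) A family of laws $(P_x)$ indexed by datasets is $\varepsilon$-DP if $P_x\le e^{\varepsilon}P_{x'}$ whenever $x$ and $x'$ differ in one record. Its \emph{budget} is the least such $\varepsilon\in[0,\infty]$. \dend
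\end{definition}

\begin{definition}
(Convolution Mechanism) A convolution mechanism consists of a finite abelian group $G$, laws $\mu_{k,x}$ on $G$, and a decoder $G\to\Yc$. The clients independently send messages with laws $\mu_{k,x_k}$, and the decoder is applied to the sum. For nonempty $H\subseteq[n]$, we denote by $\esum(H)$ the budget of
\[
x_H\longmapsto \mathop{\ast}_{k\in H}\mu_{k,x_k}.
\]
The clients are \emph{identical} if $\mu_{k,x}$ does not depend on $k$. \dend
\end{definition}

Here $H$ is the set of honest clients, fixed independently of their coins. Whatever the other clients send, their joint view with the server is a post-processing of the sum over $H$. They can also recover that sum by subtracting their own messages. Thus $\esum(H)$ is exactly the guarantee against this coalition.

\subsection{The Residual Attack}

We compare convolution mechanisms with a model that has no algebraic structure.

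\begin{definition}
(Rewindable Mechanism) In a rewindable mechanism, client $k$ independently draws a \emph{seed} $u_k$ from a finite set $U_k$, according to a law $\lambda_{k,x_k}$. The output is $g(u_1,\dots,u_n)$ for an arbitrary function $g:\prod_kU_k\to\Yc$. The \emph{residual function} of $H$ is the table $g(u_H,\cdot)$ of outputs for all values of the other seeds. We denote by $\eres(H)$ the budget of
\[
x_H\longmapsto \text{the law of } g(u_H,\cdot).
\]
The mechanism is \emph{symmetric} if $U_k$ and $\lambda_{k,x}$ do not depend on $k$ and $g$ is invariant under permutations of its arguments. \dend
\end{definition}

A seed may contain both a record and private coins. One can picture a trusted curator whom the colluders may rerun as often as they wish, with the honest seeds held fixed.

\begin{lemma}
\label{lem:converse}
(Necessity) Every convolution mechanism is a rewindable mechanism with the same output and with $\eres(H)\le\esum(H)$ for all $H$.
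\end{lemma}
\begin{proof}
Take the messages as seeds and let $g$ decode their sum. The residual function of $H$ is determined by the sum over $H$.
\end{proof}

\section{Gated Encodings}
\label{sec:gated}

We first solve an easier problem. Each client sends a \emph{tag}, which does not depend on its input, and a \emph{payload}. Correctness is required only when all tags sum to zero. Privacy is required only for partial sums that could still lead to this event.

\begin{definition}
\label{def:gated}
(Gated Encoding) A gated encoding of $g:\prod_kU_k\to\Yc$ consists of finite abelian groups $A$ and $B$, independent coins $\omega_k$ uniform on finite sets, tags $a_k(\omega_k)\in A$, payloads $b_k(u_k,\omega_k)\in B$, and a decoder $D:B\to\Yc$. Let $A_k$ be the range of $a_k$. Call $w\in A$ \emph{completable for} $H$ if $-w\in\sum_{k\notin H}A_k$, where the empty sum is $\{0\}$. We require the following.
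\begin{enumerate}
\item[(G1)] $\Pr[\sum_ka_k=0]>0$.
\item[(G2)] For all inputs and coins, $\sum_ka_k=0$ implies $D(\sum_kb_k)=g(u)$.
\item[(G3)] For every nonempty $H$, every $w$ completable for $H$ and every $b\in B$, the probability
\[
\Pr\Big[\sum_{k\in H}a_k=w,\ \sum_{k\in H}b_k=b\Big]
\]
depends on $u_H$ only through $g(u_H,\cdot)$. \dend
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:gated}
(Existence of Gated Encodings) Every function on a product of finite sets has a gated encoding.
\end{theorem}
\begin{proof}
Identify $\Yc$ with a cyclic group and use induction on the number of clients. A single client sends the tag $0$ and the payload $g(u_1)$. Now let $n\ge2$. The first $n-1$ clients will guess a random ordering of the truth table, and the last will guess its entries. Their tags will sum to zero only if the guesses are consistent.

\emph{Construction.} Let $U=U_1\times\dots\times U_{n-1}$. A \emph{card} of client $k<n$ is a list
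\[
c_k=(r_k^p,v_k^p)_{p=1}^{|U|},\qquad r_k^p\in U_k,\quad v_k^p\in\F_2^{n-1}.
\]
We call $p$ a row and write $r^p=(r_1^p,\dots,r_{n-1}^p)$. The cards $c=(c_1,\dots,c_{n-1})$ are \emph{valid} if $r^p$ runs through $U$ exactly once and $v_1^p,\dots,v_{n-1}^p$ is a basis in every row. Define
\[
V(c)=\begin{cases}\big(g(r^p,\cdot)\big)_p&\text{if $c$ is valid},\\ \bot&\text{otherwise}.\end{cases}
\]
This is a function of $n-1$ inputs, so it has a gated encoding with groups $A',B'$, coins $\omega'_k$, tags $a'_k$, payloads $b'_k$ and decoder $D'$. Put $Z=\{z\in B':D'(z)\ne\bot\}$. Valid cards exist, so $Z$ is nonempty by (G1) and (G2). For $z\in Z$, the value $D'(z)$ is a list of functions $D'(z)_p:U_n\to\Yc$.

Set $A=A'\times B'$ and $B=(\F_2^{n-1}\times\Yc)^{|U|}$. The coins of client $k<n$ are a card $c_k$, a coin $\omega'_k$, and masks $y_k^p\in\Yc$, all uniform and independent. The coin of client $n$ is a uniform $z\in Z$. The tags and the rows of the payloads are
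\begin{align*}
a_k&=\big(a'_k(\omega'_k),\,b'_k(c_k,\omega'_k)\big), & b_k^p&=\one[r_k^p\ne u_k]\,(v_k^p,y_k^p)\qquad(k<n),\\
a_n&=(0,-z), & b_n^p&=\big(0,\,D'(z)_p(u_n)\big).
\end{align*}

\emph{Correctness.} The tags sum to zero exactly when
\begin{equation}
\label{eq:zero}
\sum_{k<n}a'_k=0\quad\text{and}\quad z=\sum_{k<n}b'_k.
\end{equation}
The first event has positive probability and is independent of the cards. When it occurs, $\sum_{k<n}b'_k$ lies in $Z$ if and only if $c$ is valid. This proves (G1). Under \eqref{eq:zero} we have $V(c)=D'(z)\ne\bot$. By linear independence, the first component of the total payload vanishes only in the row with $r^p=(u_1,\dots,u_{n-1})$. The second component of that row is $g(u)$, which proves (G2).

\emph{A symmetry of the cards.} Fix $H$ and inputs $u_H,u'_H$ with the same residual function. Put $H_0=H\setminus\{n\}$. Let $\sigma$ be the permutation of $\prod_{k\in H_0}U_k$ that exchanges $u_{H_0}$ with $u'_{H_0}$ and fixes everything else. In each row, consider
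\[
E=\{k\in H_0:r_k^p\ne u_k\},\qquad E'=\{k\in H_0:\sigma(r^p_{H_0})_k\ne u'_k\}.
\]
These sets are both empty, in which case we call the row \emph{matched}, or both nonempty. In either case there is an invertible matrix $S$ over $\F_2$, indexed by $H_0$ and depending only on $(E,E')$, with $\one_{E'}^{\mathsf T}S=\one_E^{\mathsf T}$. Define a map $\Theta$ on the cards of $H_0$ by replacing, in every row,
\[
r^p_{H_0}\ \text{ by }\ \sigma(r^p_{H_0})\qquad\text{and}\qquad v_k^p\ \text{ by }\ \sum_{l\in H_0}S_{kl}v_l^p.
\]
The map $\Theta$ is a bijection, so it preserves the uniform law. For any cards of the remaining clients, it preserves both validity and invalidity.

Compare inputs $u_H$ and cards $c_{H_0}$ with inputs $u'_H$ and cards $\Theta c_{H_0}$. The matched rows are the same. By the choice of $S$, the first components of the payload sum over $H$ agree in every row. In the unmatched rows, the masks make the second components independent and uniform, even given all cards and tags. To prove (G3), it remains to compare the probability that the tags of $H$ sum to $w$ and, on that event, the second components in the matched rows.

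\emph{The case $n\notin H$.} The matched rows contain zero. Since $g(u_H,\cdot)=g(u'_H,\cdot)$, applying $\sigma$ changes no entry $g(r^p,\cdot)$. Hence $V(c_H,\cdot)=V(\Theta c_H,\cdot)$. If $w=(w_1,w_2)$ is completable for $H$, then $w_1$ is completable for $H$ in the encoding of $V$, because the first component of $a_n$ is zero. By (G3) for $V$, the tags sum to $w$ with the same probability under $c_H$ and $\Theta c_H$.

\emph{The case $n\in H$.} Let $T=[n]\setminus H$. Since $w$ is completable, we can fix coins for $T$, including cards $c_T$, whose tags sum to $-w$. The tags of $H$ then sum to $w$ exactly when \eqref{eq:zero} holds. Given $c_{H_0}$, this event has probability
\[
\frac{1}{|Z|}\,\Pr\Big[\sum_{k\in H_0}a'_k=-\sum_{k\in T}a'_k\Big]\cdot\one[(c_{H_0},c_T)\text{ is valid}],
\]
which is unchanged by $\Theta$. On this event $D'(z)=V(c)$. A matched row therefore has second component $g(u_H,r_T^p)$ in the first experiment and $g(u'_H,r_T^p)$ in the second. These values are equal.
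\end{proof}

\section{The Gate Mechanism}
\label{sec:gate}

A gated encoding may leak when the partial tag sum is not completable. We will pad each payload with a key, and release the key through a mechanism that hides it in this case.

Fix a gated encoding and call its $n$ positions \emph{roles}. Identical clients will choose roles at random, so we must allow repetitions. A \emph{team} is a nonempty multiset of at most $n$ roles. A pair consisting of a team and an element $z=(w,K)\in A\times B$ is \emph{blocked} if the team repeats a role or $w$ is not completable for it.

Fix a role $j$, the owner of the key. For each blocked pair whose team contains $j$, list the team as $k_1=j,k_2,\dots,k_h$. Adjoin $h-1$ new $\Z_2$ coordinates to $A\times B$, with unit vectors $e_2,\dots,e_h$. Give role $k_1$ the \emph{decoy} $z+e_2+\dots+e_h$, and give role $k_l$ the decoy $e_l$ for $l\ge2$. These $h$ decoys sum to $z$. Let $\Gamma$ be the group obtained after treating all such pairs.

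The \emph{moves} of role $k$ are its decoys together with its \emph{real moves}, which are the elements of $A_k\times B$. Moves are distinct entries of a list, even if they coincide as elements of $\Gamma$. Role $j$ has at least one decoy, because the team $\{j,j\}$ repeats a role.

\begin{definition}
(The Gate Mechanism for Role $j$) Let $\theta\in(0,1/2]$ and $N=\lceil\theta^{-3/2}\rceil$. A client with role $k$, input $z_k\in A_k\times B$ and \emph{bias} $\beta_k\in[-1,1]$ sends $N$ independent copies of the following pair $(s,\sigma)\in\Gamma\times\{\pm1\}$.
\begin{itemize}
\item If $k\ne j$, then $s$ is a uniform move of role $k$. If $k=j$, then $s$ is a uniform real move with probability $\theta$, and a uniform decoy otherwise.
\item If the chosen move is the real move $z_k$, then the sign $\sigma$ has mean $\beta_k$. Otherwise $\sigma$ is uniform.
\end{itemize}
When messages are summed, the moves add and the signs multiply. \dend
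\end{definition}

\begin{lemma}
\label{lem:law}
(Law of a Partial Sum) Suppose the inputs of a team sum to $z$ and its biases have product $\beta$. Each of the $N$ summed pairs has law
\begin{equation}
\label{eq:law}
(s,\sigma)\longmapsto\tfrac12\big(q(s)+\sigma\beta\rho\,\one[s=z]\big),
\end{equation}
where the law $q$ and the number $\rho$ depend on neither the inputs nor the biases. If the team contains $j$, then $\rho\le\theta$.
\end{lemma}
\begin{proof}
Let $q$ be the law of the sum of the moves, and let $\rho$ be the probability that every member plays its own input. Neither depends on the inputs. Given the moves, the product of the signs has mean $\beta$ on that event and mean zero otherwise.
\end{proof}

For a given team, write $P_{z,\beta}$ for the law of all $N$ pairs. The law $P_0=P_{z,0}$ does not depend on $z$. In a blocked case, $P_{z,\beta}$ is close to $P_0$ on typical outcomes, but their ratio can be very large in the tails. The next lemma shows that the whole discrepancy is small compared with the laws at full bias.

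\begin{lemma}
\label{lem:tail}
(Tail Domination) For all sufficiently small $\theta$, the following holds. If a team contains $j$ and forms a blocked pair with the sum $z$ of its inputs, then
\[
|P_{z,\beta}-P_0|\le8|\beta|\,(P_{z,1}+P_{z,-1})\qquad\text{for all }\beta\in[-1,1].
\]
\end{lemma}
\begin{proof}
The members can all play the decoys of this pair. Hence $q(z)\ge q_0$ for some $q_0>0$ that is independent of $\theta$ and common to the finitely many pairs. Put $\kappa=\rho/q(z)\le\theta/q_0$, and take $\theta$ so small that $\kappa\le1/2$ and $N\kappa^2\le1$.

All the laws vanish where $P_0$ does. At any other outcome $(s_l,\sigma_l)_{l\le N}$, let $F=\sum_l\sigma_l\one[s_l=z]$. By \eqref{eq:law},
\[
L_\beta:=\frac{P_{z,\beta}}{P_0}=\prod_{l:\,s_l=z}(1+\sigma_l\beta\kappa).
\]
Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$, we have $|\ln L_\beta-\beta\kappa F|\le\beta^2$. Writing $r=\kappa|F|$ and using convexity of the exponential gives
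\[
|L_\beta-1|\le e^{|\beta|(r+1)}-1\le|\beta|e^{r+1},\qquad L_1+L_{-1}\ge e^{r-1}.
\]
The claim follows because $e^2<8$.
\end{proof}

We also need the decoys to leave the intended signal undisturbed.

\begin{lemma}
\label{lem:open}
(Opening the Gate) Fix $\gamma\in(0,1]$. Suppose $n$ clients have distinct roles, all use bias $\gamma$, and have inputs that sum to $(0,K)$. Then $K$ can be recovered from the sum of their messages, with an error probability that tends to zero as $\theta\to0$, uniformly in the inputs.
\end{lemma}
\begin{proof}
We first show that $q((0,K'))\le\theta$ for every $K'\in B$. Suppose role $j$ plays a decoy and the sum of the moves lies in $A\times B$. Each decoy belongs to one role, so it is played at most once. The new coordinates must cancel, so if one decoy of a blocked pair is played, all its decoys are. In particular, its first decoy is the move of role $j$. Thus exactly one blocked pair is involved.

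Its decoys are played by different clients, so its team repeats no role. Its element $(w,K'')$ therefore has a tag $w$ that is not completable. All roles outside the team play real moves, so the total has a nonzero $A$ component. Consequently, the total can equal $(0,K')$ only if role $j$ plays a real move. This proves the bound on $q$.

Let $F_{K'}=\sum_l\sigma_l\one[s_l=(0,K')]$. Here $\rho=c\theta$ with $c>0$ independent of $\theta$. By \eqref{eq:law}, $F_{K'}$ has mean $Nc\theta\gamma^n\one[K'=K]$ and variance at most $N\theta$. By Chebyshev's inequality, $K$ is the unique maximizer of $F_{K'}$ except with probability at most $4|B|/(c^2\gamma^{2n}N\theta)$. Finally, $N\theta\to\infty$.
\end{proof}

\section{Pure Differential Privacy of Convolution Mechanisms}
\label{sec:pure}

We now turn tail domination into pure privacy. We state this step abstractly because it is used twice.

Suppose client $k$ draws a finite-valued state $\xi_k$ from a law depending on $x_k$, and then sends $I$ components, each with finite support in an abelian group. Every component is sent in one of at most three \emph{modes}, one of which is called \emph{light}. The clients are independent, and the components are independent given the states and modes. For a vector $m$ of modes indexed by $H$, let $P_i^m(\cdot\mid\xi_H)$ be the law of the sum over $H$ of component $i$.

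\begin{definition}
(Heavy-Tailed Version) In the heavy-tailed version with parameter $\tau$, each client is independently \emph{heavy} with probability $\tau$. A heavy client replaces its record by a uniform one before drawing its state, and chooses all its modes uniformly and independently. Every other client keeps its record and always uses the light mode. \dend
\end{definition}

\begin{lemma}
\label{lem:cover}
(Heavy Tails Give Pure Privacy) Given $n$, $|\Xc|$, $I$ and $\eta,\tau\in(0,1)$, there is $\zeta\in(0,1)$ with the following property. Fix a nonempty $H$. Suppose that, for each $i$ and each vector $m$ with at least one light entry, there are laws $\bar P_i^m(\cdot\mid\xi_H)$ such that
\begin{enumerate}
\item[(a)] $|P_i^m-\bar P_i^m|\le\zeta\sum_{m'}P_i^{m'}$ for every $\xi_H$, where $m'$ runs over all mode vectors;
\item[(b)] for any such vectors $m_1,\dots,m_I$, the family $x_H\mapsto\E\big[\bigotimes_i\bar P_i^{m_i}(\cdot\mid\xi_H)\big]$ is $\varepsilon$-DP.
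\end{enumerate}
Then the sum over $H$ in the heavy-tailed version is $\max\{\varepsilon,\eta\}$-DP.
\end{lemma}
\begin{proof}
Let $\Pi$ be the law of the sum over $H$ given that all members of $H$ are heavy. It does not depend on the data. Put $\Sigma_i=\sum_{m'}P_i^{m'}$. For every dataset $x_H$,
\begin{equation}
\label{eq:dominate}
\E\Big[\bigotimes_i\Sigma_i(\cdot\mid\xi_H)\Big]\le|\Xc|^n3^{nI}\,\Pi,
\end{equation}
because heavy clients choose that dataset and any given array of modes with probability at least $|\Xc|^{-n}3^{-nI}$.

By (a), both $P_i^m$ and $\bar P_i^m$ are at most $2\Sigma_i$. Replacing one factor at a time and using \eqref{eq:dominate} gives
\begin{equation}
\label{eq:replace}
\Big|\E\bigotimes_iP_i^{m_i}-\E\bigotimes_i\bar P_i^{m_i}\Big|\le\zeta'\,\Pi,\qquad \zeta'=\zeta\,I\,2^I|\Xc|^n3^{nI}.
\end{equation}
Choose $\zeta$ so that $\zeta'\le\tau^n\tanh(\eta/2)$.

Let $R_x$ be the actual law of the sum over $H$, and let $h=|H|$. Condition on the set of heavy clients, their replacement records and their modes. Unless all of $H$ is heavy, every mode vector has a light entry, so \eqref{eq:replace} applies. Therefore
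\[
|R_x-W_x-\tau^h\Pi|\le\zeta'\,\Pi,
\]
where $W_x$ is a nonnegative combination of the laws in (b), evaluated at $x$ with some records replaced. The coefficients and replacements do not depend on $x$. Hence $W_x\le e^\varepsilon W_{x'}$ for neighboring datasets. Our choice of $\zeta$ gives $\tau^h+\zeta'\le e^\eta(\tau^h-\zeta')$, and so
\[
R_x\le W_x+(\tau^h+\zeta')\Pi\le e^{\max\{\varepsilon,\eta\}}\big(W_{x'}+(\tau^h-\zeta')\Pi\big)\le e^{\max\{\varepsilon,\eta\}}R_{x'}.\qedhere
\]
\end{proof}

We can now prove the converse of Lemma~\ref{lem:converse}, which is our main result.

\begin{theorem}
\label{thm:main}
(The Residual Attack Is the Only Obstruction) For every rewindable mechanism and every $\eta\in(0,1)$, there is a convolution mechanism with the following properties.
\begin{enumerate}
\item On every dataset, the two output laws are within total variation distance $\eta$.
\item For every nonempty $H\subseteq[n]$,
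\[
\esum(H)\le\max\{\eres(H),\eta\}.
\]
\end{enumerate}
If the rewindable mechanism is symmetric, the clients can be taken to be identical.
\end{theorem}
\begin{proof}
\emph{Construction.} Take a gated encoding of $g$ from Theorem~\ref{thm:gated}. Client $k$ draws its seed $u_k$ once and uses it in $M$ otherwise independent trials. In each trial it takes a role $r$. In the symmetric case $r$ is uniform on $[n]$, and otherwise $r=k$. It draws a coin $\omega$ for that role and a uniform key $K\in B$. It then sends $n+1$ components:
\begin{itemize}
\item the \emph{open component} $\big(\one_{\{r\}},\,a_r(\omega),\,b_r(u_k,\omega)+K\big)\in\Z_{n+1}^n\times A\times B$;
\item for each $j\in[n]$, a message of the gate mechanism for role $j$, with input $\big(a_r(\omega),\,\one[r=j]K\big)$.
\end{itemize}
The state $\xi_k$ consists of the seed and all these roles, coins and keys. The three modes of a gate are the biases $\gamma$, $1$ and $-1$, and $\gamma$ is light. The open component ignores its mode. We use the heavy-tailed version with $\tau=\eta/(2n)$.

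Call a trial \emph{successful} if all roles are distinct and the tags sum to zero. This is visible from the open components. By (G1), it has a positive probability that does not depend on the seeds.

We choose the parameters in the following order. First take $M$ so that some trial succeeds with probability at least $1-\eta/4$. This fixes $I=M(n+1)$, and hence the number $\zeta$ of Lemma~\ref{lem:cover}. Next set $\gamma=\zeta/8$. Finally, take $\theta$ so small that, for every gate, Lemma~\ref{lem:tail} holds and the error in Lemma~\ref{lem:open} is at most $\eta/(4n)$.

\emph{Accuracy.} The decoder takes the first successful trial and recovers its $n$ keys by Lemma~\ref{lem:open}. It subtracts them from the padded payload sum and applies $D$. If there is no successful trial, it returns a fixed output. By (G2), the result is $g(u)$ unless some client is heavy, no trial succeeds, or a key is decoded incorrectly. These events have total probability at most $\eta/2+\eta/4+\eta/4$.

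\emph{Privacy.} Fix $H$. We check the hypotheses of Lemma~\ref{lem:cover} with $\varepsilon=\eres(H)$. Call a trial \emph{blocked for} $H$ if the roles of $H$ repeat or their tag sum $w$ is not completable. In such a trial, for each gate whose role $j$ belongs to the team of $H$, set $\bar P_i^m=P_0$. For all other components, set $\bar P_i^m=P_i^m$.

If $m$ has a light entry, the product of its biases has absolute value at most $\gamma$. The products $1$ and $-1$ are both attained by mode vectors. Condition (a) thus follows from Lemma~\ref{lem:tail}.

For (b), fix the modes and the seeds $u_H$. Define the \emph{summary} of a trial to consist of the roles of $H$, their tag sum $w$, their padded payload sum and, if the trial is not blocked, their keys. By Lemma~\ref{lem:law}, the summary determines all the laws $\bar P_i^m$ of that trial. Indeed, a gate whose role is outside the team has input sum $(w,0)$. A gate whose role is inside the team has input sum $(w,K)$, with $K$ the key of that role, or has been replaced by $P_0$.

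The law of the roles and of $w$ does not depend on the seeds. In a blocked trial the summary omits the keys, so the padded payload sum is uniform given the roles and $w$. In an unblocked trial, the keys are independent of the unpadded payload sum. By (G3), the law of that sum, given the roles and $w$, depends only on the residual function of $g$ at those roles. This function is $g(u_H,\cdot)$, up to a relabeling of its arguments in the symmetric case.

The trials are independent given the seeds. The law in (b) is therefore a post-processing of $g(u_H,\cdot)$, and is $\eres(H)$-DP. Lemma~\ref{lem:cover} completes the proof.
\end{proof}

Taking $\eta$ below the finitely many positive values of $\eres(H)$ preserves all of them without any increase.

\begin{remark}
(Special Cases) Any central $\varepsilon$-DP mechanism on finite sets is rewindable with $\eres([n])\le\varepsilon$: each seed contains the record, and the first also contains a random table of outputs. Theorem~\ref{thm:main} thus includes a pure version of the simulation of \citet{begi}. It also shows that no other commutative and associative way of merging finite summaries is more powerful than addition. The merged summary of $H$ determines its residual function, so every positive budget it attains is attained by a convolution, up to an arbitrarily small error in the output.
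\end{remark}

In the multi-message shuffle model \citep{csu,bcjm}, each client sends a multiset of symbols, and a coalition sees the union of the honest multisets. Lemma~\ref{lem:converse} holds there with the same proof when each client has finitely many possible multisets. The standard reduction from sums to anonymous messages \citep{ikos} has a statistical error, so we give one that preserves pure privacy.

\begin{corollary}
\label{cor:shuffle}
(The Shuffle Model) Theorem~\ref{thm:main} remains true if the convolution mechanism is replaced by a one-round shuffle protocol in which each client sends a bounded number of symbols from a finite alphabet.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\eta/2$ and write $G=\prod_{i\le I}\Z_{Q_i}$. A client with message $\xi\in G$ sends $\xi^{(i)}+Q_iJ$ copies of symbol $i$, where $0\le\xi^{(i)}<Q_i$ and $J$ is drawn afresh for each $i$. In the light mode, $J$ is uniform on $\{L,\dots,2L-1\}$. In the \emph{wide} mode, it is uniform on $\{0,\dots,3L-1\}$. Reducing the total counts modulo $Q_i$ recovers the sum in $G$. We use the heavy-tailed version with $\tau=\eta/(2n)$, which adds at most $\eta/2$ to the error.

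Let $h=|H|$. The honest count of symbol $i$ is $r+Q_i(c+J_H)$. Here $r$ is the $i$th coordinate of the honest sum in $G$, the integer $0\le c<h$ is the carry, and $J_H$ is the sum of the honest values of $J$. Define $\bar P_i^m$ by setting $c=0$. Then (b) holds by post-processing. Condition (a) is trivial for $h=1$.

Let $h\ge2$, and suppose one mode is light. The mass function of $J_H$ changes by at most $L^{-2}$ in one step, since it is a convolution of at least two uniform laws on intervals of length at least $L$. Thus $|P_i^m-\bar P_i^m|\le n/L^2$. Moreover, $L\le J_H\le(3h-1)L$. For $L\ge2n$, the difference therefore vanishes except at counts $r+Q_i(c+y)$ with $L/2\le y\le(3h-1)L$.

Now let all modes be wide. If the first $h-1$ values of $J$ lie within $L/(4h^2)$ of $y/h$, the last value needed for $J_H=y$ lies within $L/(4h)$ of $y/h$. All these values are in $[0,3L-1]$. Hence $\Pr[J_H=y]\ge c_n/L$ for large $L$, with $c_n>0$ depending only on $n$. Condition (a) holds once $n/(c_nL)\le\zeta$, and Lemma~\ref{lem:cover} applies.
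\end{proof}

\section{Noise Without Closure Under Convolution}
\label{sec:noise}

We return to additive noise. If each client adds an independent noise share to its own data, the released noise is an $n$-fold convolution. Theorem~\ref{thm:main} removes this restriction when the coalition is small.

The construction rests on a familiar fact from collective coin flipping \citep{bl}: a sum of $n$ random bits fluctuates by about $\sqrt n$, while $t$ clients can move it by only $t$. We use that sum to select an entry from a list of noise values. The colluders can reach at most two consecutive entries, and we arrange the list so that seeing both costs essentially no additional privacy.

\begin{theorem}
\label{thm:noise}
(Arbitrary Noise Under Collusion) Let $\phi:\Xc\to\Z^d$ and $f(x)=\sum_k\phi(x_k)$. Let $\nu$ be any law on $\Z^d$ such that
\begin{equation}
\label{eq:shift}
\nu\big(a+\phi(x)-\phi(x')\big)\le e^\varepsilon\nu(a)\qquad\text{for all }a\in\Z^d,\ x,x'\in\Xc.
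\end{equation}
For each $\eta\in(0,1)$ there is a constant $C=C(\phi,\nu,\eta)$ with the following property. Whenever $t\ge1$ and $n\ge Ct^2$, there is a convolution mechanism with identical clients such that
\begin{enumerate}
\item its output on every dataset $x$ is within total variation distance $\eta$ of $f(x)+Y$, where $Y\sim\nu$;
\item $\esum(H)\le\varepsilon+\eta$ whenever $|H|\ge n-t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa=\eta/5$. We take $C\ge2$, so that $|H|\ge n/2$. We build a symmetric rewindable mechanism from two parts that use independent coins. The first locates $f(x)$ roughly, and the second gives $f(x)+Y$ modulo an integer that does not depend on $n$.

\emph{The rough part.} Choose $\Delta\ge1$ with $\|\phi(x)-\phi(x')\|_1\le\Delta$ for all records. Let $\Lambda$ have mass proportional to $e^{-\kappa\|a\|_1/\Delta}$ on $\Z^d$. Its coordinates are differences of independent geometric variables, so it is infinitely divisible on $\Z^d$. Each client adds to $\phi(x_k)$ a sample from the $(2/n)$th convolution power of this law. The honest sum then contains an independent copy of $\Lambda$ and is $\kappa$-DP. The total noise has the law of a sum $\Lambda+\Lambda'$ of two independent copies.

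Choose an integer $Q$, independently of $n$ and $t$, such that
\begin{equation}
\label{eq:Q}
\Pr\big[\|\Lambda+\Lambda'\|_\infty+\|Y\|_\infty\ge Q/2\big]\le\kappa.
\end{equation}
To keep the seeds finite, reduce the rough messages modulo an integer larger than $2n\max\|\phi\|_\infty+Q$. Outside the event in \eqref{eq:Q}, their sum still determines $f(x)+\Lambda+\Lambda'$.

\emph{The fine part.} Let $\bar\nu$ be the reduction of $\nu$ to $\Z_Q^d$. Summing over residue classes shows that it satisfies \eqref{eq:shift}. Define a symmetric, strictly positive law on pairs by
\[
\psi(a,b)=(1-\kappa)\,\bar\nu(a)\,\one[a=b]+\kappa\,Q^{-2d}.
\]
For every difference $v=\phi(x)-\phi(x')$,
\begin{equation}
\label{eq:pair}
\psi(a+v,b+v)\le e^\varepsilon\psi(a,b).
\end{equation}
Choose positive integers $m(a,b)=m(b,a)$, with total $L$, such that $m/L$ is within a factor $e^{\pm\kappa}$ of $\psi$. The directed multigraph with $m(a,b)$ arcs from $a$ to $b$ is connected and balanced. An Euler circuit gives a cyclic list $a_0,\dots,a_{L-1}$ in which $(a_l,a_{l+1})=(a,b)$ for exactly $m(a,b)$ indices $l$. The length $L$ does not depend on $n$ or $t$.

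Each client includes its record and a fair bit in its seed. Let $S\in\{0,\dots,Lt-1\}$ be the sum of all bits modulo $Lt$, and define $S_H$ likewise for the bits of $H$. The fine output is
\[
f(x)+a_{\lfloor S/t\rfloor}\pmod Q.
\]
Fourier inversion and the bound $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$ give, for every $s$,
\[
\big|Lt\,\Pr[S_H=s]-1\big|\le\sum_{i=1}^{Lt-1}\Big|\cos\frac{\pi i}{Lt}\Big|^{|H|}\le2\sum_{i\ge1}\exp\Big(-\frac{\pi^2i^2C}{4L^2}\Big).
\]
Fix $C$ so large that the law of $S_H$ is within a factor $e^{\pm\kappa}$ of uniform. The output of $g$ is a point of $\Z^d$ that is congruent to the fine output and nearest to the rough output.

\emph{Privacy.} Write $S_H=lt+r$ with $0\le r<t$, and put $f_H=\sum_{k\in H}\phi(x_k)\bmod Q$. The other bits add a number between $0$ and $t$, so the selected entry is $a_l$ or $a_{l+1}$. The residual function of the fine part is therefore determined by
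\[
(r,\ f_H+a_l,\ f_H+a_{l+1}).
\]
The probability that this triple equals $(r,y,y')$ is within a factor $e^{\pm2\kappa}$ of $\psi(y-f_H,y'-f_H)/t$. By \eqref{eq:pair}, it is $(\varepsilon+4\kappa)$-DP. Including the rough sum gives $\eres(H)\le\varepsilon+5\kappa$.

\emph{Accuracy.} The law of $a_{\lfloor S/t\rfloor}$ is within a factor $e^{\pm2\kappa}$ of $(1-\kappa)\bar\nu+\kappa Q^{-d}$. Its total variation distance from $\bar\nu$ is thus at most $3\kappa$. Couple it with $Y\bmod Q$, independently of the rough part. By \eqref{eq:Q}, the output is $f(x)+Y$ with probability at least $1-4\kappa$. Theorem~\ref{thm:main}, applied with error $\kappa$, gives both claims.
\end{proof}

In particular, fix $\phi$ and $\nu$ and let $t=o(\sqrt n)$. Then $\eta$ can be taken to tend to zero as $n\to\infty$. This covers the discrete staircase noise of \citet{gv}. It also covers the lattice version $\nu(a)\propto e^{-\varepsilon\|a\|}$ of the $K$-norm noise of \citet{ht}, for any norm in which the query has sensitivity at most one.

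\section{Concluding Remarks}
\label{sec:conclusion}

On finite sets, and up to an arbitrarily small error in the output, one sum attains exactly those positive pure privacy budgets that survive the residual attack. The existence of a distributed mechanism can therefore be decided by studying a function of independent seeds, with no reference to groups or convolutions. Heavy tails remain central to the proof: they turn an encoding that is private on typical outcomes into one that is private on all outcomes.

Two questions remain open. The induction in Theorem~\ref{thm:gated} exponentiates the size of the input sets at each step, so our messages grow like a tower of exponentials in $n$. Stable and infinitely divisible noises remain the practical choice, and it would be useful to know which other mechanisms have short encodings. We also do not know whether Theorem~\ref{thm:noise} extends to coalitions of size between $\sqrt n$ and $o(n)$, or whether some form of divisibility becomes necessary there.

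\begin{thebibliography}{99}
\small

\bibitem[Balcer et~al.(2021)]{bcjm}
V.~Balcer, A.~Cheu, M.~Joseph and J.~Mao. Connecting robust shuffle privacy and pan-privacy. \emph{SODA}, 2021.

\bibitem[Balle et~al.(2019)]{bbgn}
B.~Balle, J.~Bell, A.~Gasc\'on and K.~Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.

\bibitem[Beimel et~al.(2014)]{bgi}
A.~Beimel, A.~Gabizon, Y.~Ishai, E.~Kushilevitz, S.~Meldgaard and A.~Paskin-Cherniavsky. Non-interactive secure multiparty computation. \emph{CRYPTO}, 2014.

\bibitem[Ben-Or and Linial(1985)]{bl}
M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. \emph{FOCS}, 1985.

\bibitem[Bitansky et~al.(2025)]{begi}
N.~Bitansky, S.~Erabelli, R.~Garg and Y.~Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. Cryptology ePrint Archive 2025/1442, 2025.

\bibitem[Bitansky and Freizeit(2024)]{bf}
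N.~Bitansky and S.~Freizeit. Robust additive randomized encodings from IO and pseudo-non-linear codes. Cryptology ePrint Archive 2024/249, 2024.

\bibitem[Cheu et~al.(2019)]{csu}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber and M.~Zhilyaev. Distributed differential privacy via shuffling. \emph{EUROCRYPT}, 2019.

\bibitem[Cheu and Ullman(2021)]{cu}
A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. \emph{STOC}, 2021.

\bibitem[Cheu and Yan(2021)]{cy}
A.~Cheu and C.~Yan. Pure differential privacy from secure intermediaries. arXiv preprint, 2021.

\bibitem[Dwork et~al.(2006)]{dmns}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[Geng and Viswanath(2016)]{gv}
Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory}, 62(2), 2016.

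\bibitem[Ghazi et~al.(2020)]{ggk}
B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh and A.~Velingker. Pure differentially private summation from anonymous messages. arXiv:2002.01919, 2020.

\bibitem[Ghazi et~al.(2023)]{gkm}
B.~Ghazi, R.~Kumar and P.~Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. arXiv:2305.17634, 2023.

\bibitem[Goryczka and Xiong(2017)]{gx}
S.~Goryczka and L.~Xiong. A comprehensive comparison of multiparty secure additions with differential privacy. \emph{IEEE Transactions on Dependable and Secure Computing}, 14(5), 2017.

\bibitem[Halevi et~al.(2023)]{hikr}
S.~Halevi, Y.~Ishai, E.~Kushilevitz and T.~Rabin. Additive randomized encodings and their applications. \emph{CRYPTO}, 2023.

\bibitem[Halevi et~al.(2011)]{hlp}
S.~Halevi, Y.~Lindell and B.~Pinkas. Secure computation on the web: Computing without simultaneous interaction. \emph{CRYPTO}, 2011.

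\bibitem[Hardt and Talwar(2010)]{ht}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.

\bibitem[Harrison and Manurangsi(2025)]{hm}
C.~Harrison and P.~Manurangsi. Infinitely divisible noise for differential privacy: Nearly optimal error in the high $\varepsilon$ regime. arXiv:2504.05202, 2025.

\bibitem[Ishai et~al.(2006)]{ikos}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky and A.~Sahai. Cryptography from anonymity. \emph{FOCS}, 2006.

\bibitem[Pagh and Stausholm(2022)]{ps}
R.~Pagh and N.~M. Stausholm. Infinitely divisible noise in the low privacy regime. \emph{ALT}, 2022.

\bibitem[Zawacki and Abed(2025)]{za}
C.~C. Zawacki and E.~H. Abed. Heavy-tailed privacy: The symmetric alpha-stable privacy mechanism. arXiv:2504.18411, 2025.

\end{thebibliography}

\end{document}
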